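# Reparametrize the Optimizer: Gradient Descent with a Constant Learning Rate Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization is only a change of variables, yet it makes gradient descent behave like an adaptive method. We ask which optimizers can be obtained by changing variables, and show that every smooth one can. Given a smooth gradient-based optimizer with $m$ state variables, we write down a smooth reparametrization with $O(m)$ parameters under which plain gradient descent reproduces its iterates exactly, down to any prescribed gradient tolerance. The map does not depend on the loss, the learning rate or the number of iterations. Each iteration takes two gradient steps. This is optimal, since reproducing $T$ iterations of momentum step for step in dimension $d$ requires $d(T-1)$ parameters.

In particular, one map with $O(d)$ parameters gives gradient descent Nesterov's rate $O(LR^2/T^2)$ on smooth convex losses, however large the learning rate. A differentiable variant removes the tolerance, which no continuously differentiable map can do. Another variant needs only logarithmic precision. In the stochastic setting, $2d+1$ parameters let SGD with a constant learning rate follow an arbitrary optimizer to any prescribed accuracy, with high probability.

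## 1 Introduction

Suppose we wish to minimize a loss $f:\mathbb R^d\to\mathbb R$ from its gradients. The update $x\leftarrow x-\eta\nabla f(x)$ has two familiar defects. It can diverge when $\eta$ is too large for the Lipschitz constant $L$ of the gradient. Even when $\eta$ is tuned, its error on convex losses decays like $1/T$, whereas the optimal rate is $1/T^2$ (Nemirovski and Yudin, 1983; Nesterov, 1983).

One remedy is to change the update. Another is to keep the update and change the variables: fix a map $\varphi:\mathbb R^D\to\mathbb R^d$, write $x=\varphi(\theta)$, and iterate

$$\theta_{t+1}=\theta_t-\eta\nabla(f\circ\varphi)(\theta_t)=\theta_t-\eta\,D\varphi(\theta_t)^\top\nabla f(\varphi(\theta_t)).\tag{1}$$

The second remedy appears much weaker. The step in (1) is linear in the gradient, it cannot depend on the iteration count, and the same Jacobian governs both how $\theta$ moves and how $x$ responds. This paper shows that the two remedies nevertheless have essentially the same power.

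### 1.1 Adaptive and Accelerated Rules

AdaGrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) set their learning rates from past gradients. WNGrad (Wu et al., 2018) and AdaGrad-Norm (Ward et al., 2019) converge on smooth nonconvex losses without knowing $L$. Combining such rules with averaging gives the accelerated rate, again without $L$ (Cutkosky, 2019; Kavis et al., 2019; Joulani et al., 2020). A schedule of learning rates alone gives partial acceleration: the schedule of Altschuler and Parrilo (2023), which uses $L$, has rate about $T^{-1.27}$. All of these methods modify the update.

### 1.2 Normalization and Other Reparametrizations

Batch normalization (Ioffe and Szegedy, 2015) and weight normalization (Salimans and Kingma, 2016) were introduced to make training faster and less sensitive to $\eta$. Wu et al. (2018) examined the growth of the weight norm under weight normalization and extracted WNGrad from it as a stand-alone rule. Their derivation goes from a reparametrization to an optimizer, and we ask whether it can always be reversed.

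Later work confirms parts of this picture. Arora et al. (2019) prove convergence for any learning rate on the scale-invariant parameters, provided the rate on the others is tuned. Cai et al. (2019) and Kohler et al. (2019) analyze specific losses, and Li et al. (2022a) make the entire network scale invariant. Arora et al. (2018) show that linear overparametrization acts as a preconditioner that resembles momentum. Suitable reparametrizations turn gradient *flow* into mirror flow (Amid and Warmuth, 2020; Li et al., 2022b), and the correspondence holds approximately for small steps (Ghai et al., 2022). To our knowledge, no reparametrization was known to give (1) the optimal rate on the class of smooth convex losses.

The closest results in spirit are those of Abbe and Sandon (2020) and Abbe et al. (2021). They build networks whose training emulates a given learning algorithm, and the idea of using trainable parameters as memory is theirs. Their networks grow with the length of the computation, work on discretized data, and are designed for a specified learning rate. We need memory that holds real gradients exactly, can be erased and reused, and works at an unknown learning rate.

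### 1.3 Our contributions

In the batch setting, we give an explicit $C^\infty$ map under which (1) runs any smooth optimizer exactly, at two steps per iteration (Theorem 2.3). For a scale-free optimizer, the sequence $\varphi(\theta_t)$ is the same for all learning rates until the gradient tolerance is reached. We also give a version with no tolerance (Theorem 2.4) and a version that corrects rounding errors (Theorem 2.6). Applied to an adaptive accelerated method, the first two maps give plain gradient descent the rate $O(LR^2/T^2)$ (Corollary 2.5).

In the stochastic setting, with a fresh sample at every step, we obtain an approximate simulation of any optimizer with no slowdown (Theorem 3.1).

Section 4 shows that the factor of two and the restriction on smoothness cannot be removed. It also shows that acceleration is impossible when the reparametrized losses obey the classical stability condition.

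Our maps are engineered, and they contain the optimizer in their definition. The results describe what a change of variables can do. They do not assert that the normalization layers in current use accelerate.

## 2 Reparametrization for Batch Gradient Descent

The following classical bound is our point of comparison (Drori and Teboulle, 2014).

**Lemma 2.1.** *Let $f$ be convex with $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. Gradient descent with $\eta=1/L$ satisfies $f(x_T)-f^*\le LR^2/(4T+2)$, and this bound is attained.*

For $\eta>2/L$, the same method diverges on $\frac L2\|x\|^2$.

Iteration (1) sees the loss only through $q=\eta\nabla f(x)$, so we describe optimizers in these terms. A **smooth optimizer** consists of an initial state $s_0\in\mathbb R^m$, with $m\ge d$, and a $C^\infty$ map $U:\mathbb R^m\times(\mathbb R^d\setminus\{0\})\to\mathbb R^m$. It generates

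$$x_k=\Pi s_k,\qquad q_k=\eta\nabla f(x_k),\qquad s_{k+1}=U(s_k,q_k),\tag{2}$$

where $\Pi$ extracts the first $d$ coordinates. The optimizer is **scale-free** if the points $x_k$ do not depend on $\eta$.

Counters and other positive variables can be stored through their logarithms. Thus momentum, Nesterov's method, WNGrad, AdaGrad and Adam all have this form, the last two with their stabilizing constant under the square root.

Throughout, $\chi$ and $\omega$ are fixed smooth functions from $\mathbb R$ to $[0,1]$. The first equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. The second equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. A product with a cutoff is defined to be zero wherever the cutoff vanishes.

Our reparametrization is the following.

> **Algorithm 1: The map $\varphi$, batch setting**
>
> **Given:** an update map $U$ and a tolerance $\delta>0$.
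>
> **Parameters:** $\theta=(w,u,c,Z_0,Z_1,Z_2)$, with $w,u\in\mathbb R^d$, a clock $c\in\mathbb R$, and three registers $Z_j\in\mathbb R^m\times\mathbb R^d\times\mathbb R$.
>
> Set $\hat q=-u/\sqrt2$ and $\sigma=\chi(\|\hat q\|/\delta)$. For $j=0,1,2$, let $j^+=(j+1)\bmod 3$. Call $a=Z_j=(s,y,h)$ the active register, $b=Z_{j^+}$ the blank register, and the remaining one $o$, the old register. Define
> $$V=\Big(U(s,\hat q),\ \ y+3\hat q+\Pi\big(U(s,\hat q)-s\big),\ \ \tfrac12\|(s,\,y-\hat q,\,h+1)\|^2\Big),$$
> $$\Psi_j=\tfrac12\|o\|^2-h-\langle V,b\rangle-(j^+-j)(c-j),$$
> $$\psi_j=y+\sqrt2\,(1-2\sigma)\,u+\sigma\,\frac{\hat q}{\|\hat q\|^2}\,\Psi_j .$$
>
> **Output:** $\varphi(\theta)=w+\sum_{j=0}^2\omega(c-j)\,\psi_j$.
>
> **Initialization:** $w=\Pi s_0$, $Z_0=(s_0,0,0)$, and all other parameters zero.

**Remark 2.2 (No new stationary points).** The functions $\psi_j$ do not involve $w$, so replacing $w$ by $\varphi(\theta)$ is a diffeomorphism of $\mathbb R^D$. Hence $\varphi$ is onto, and $\theta$ is stationary for $f\circ\varphi$ exactly when $\varphi(\theta)$ is stationary for $f$.

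Gradient descent on this map alternates between two kinds of step:

- The first records $q$ in $u$ and leaves $\varphi(\theta)$ unchanged.
- The second therefore meets a gradient that the parameters already know. The factor $\hat q/\|\hat q\|^2$ cancels this gradient and the learning rate together. What remains is a unit step on $\Psi_j$, which writes the next state and erases the old one.

**Theorem 2.3 (Exact simulation).** *For every smooth optimizer and every $\delta>0$, Algorithm 1 defines a $C^\infty$ map with $D=3m+5d+4$ parameters. For every differentiable $f$ and every $\eta>0$, the iterates (1) and (2) satisfy*

$$\varphi(\theta_{2k})=\varphi(\theta_{2k+1})=x_k,\qquad \varphi(\theta_{2k+2})=x_{k+1}$$

*for every $k$ such that $\|q_0\|,\dots,\|q_k\|\ge\delta$.*

The simulation thus continues until it reaches a point with $\|\nabla f\|<\delta/\eta$, and we claim nothing after that point. The next result holds for all time and for arbitrarily small learning rates.

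**Theorem 2.4 (No tolerance).** *For every smooth optimizer and every $\Lambda>0$, there are an everywhere differentiable map $\varphi$ with $3m+10d+7$ parameters and an initialization with the following property. If $\nabla f$ is $L$-Lipschitz and $0<\eta\le\Lambda/L$, then*

$$\varphi(\theta_{3k})=\varphi(\theta_{3k+2})=x_k,\qquad \varphi(\theta_{3k+1})=x_k-\frac{\eta}{2\Lambda}\nabla f(x_k)$$

*for all $k$. If some $x_k$ is exactly stationary, gradient descent reaches it and stays there.*

To obtain acceleration, we apply these theorems to a scale-free method. Algorithm 2 is a smooth variant of the optimistic averaging schemes of Cutkosky (2019) and Joulani et al. (2020). Its state has $m=3d+2$ coordinates.

> **Algorithm 2: A smooth scale-free accelerated method**
>
> **Input:** radius $R>0$. Set $x_1=G_0=q_0=0$ and $B_0=0$.
>
> **For** $k=1,2,\dots$, with $q_k=\eta\nabla f(x_k)$:
> $$G_k=G_{k-1}+kq_k,\qquad B_k=B_{k-1}+k^2\|q_k-q_{k-1}\|^2,\qquad P_{k+1}=G_k+(k+1)q_k,$$
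> $$z_{k+1}=-\frac{R\,P_{k+1}}{\sqrt{B_k+\|P_{k+1}\|^2}},\qquad x_{k+1}=\frac{kx_k+2z_{k+1}}{k+2}.$$

**Corollary 2.5 (Acceleration without tuning).** *Fix $R,\delta,\Lambda>0$. There are two maps, each with $O(d)$ parameters, such that the following holds for every convex $f$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$.*

**Case 1.** *The first map is $C^\infty$. For every $\eta>0$ and every $T\ge1$,*

$$\min_{t\le T}f(\varphi(\theta_t))-f^*\le\max\Big\{\frac{1025\,LR^2}{T^2},\ \frac{2R\delta}{\eta}\Big\}.$$

**Case 2.** *The second map is differentiable. For every $\eta\in(0,\Lambda/L]$ and every $T\ge1$,*

$$f(\varphi(\theta_T))-f^*\le\frac{2307\,LR^2}{T^2}.$$

Compared with Lemma 2.1, the exponent of $T$ is now optimal. The constant in front of $1/T^2$ does not involve $\eta$, $\delta$ or $\Lambda$.

Other optimizers give other guarantees. For instance, the ellipsoid method is smooth and scale-free. With $O(d^2)$ parameters, (1) therefore inherits its $O(d^2\log(1/\epsilon))$ complexity on convex losses (Nemirovski and Yudin, 1983), down to the gradient tolerance.

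Algorithm 1 uses exact cancellations, and its entries $h$ grow rapidly. Neither feature is essential.

**Theorem 2.6 (Stability).** *There is a universal constant $\gamma$ with the following property. For every smooth optimizer and every $\Lambda\ge2$, there are a $C^\infty$ map with $2m+8d+2$ parameters and an initialization for which the following holds.*

*Let $\nabla f$ be $L$-Lipschitz and $\eta L\le\Lambda$. Perturb the initialization and every update in (1) by arbitrary vectors of norm at most $\nu\le\Lambda^{-3\gamma}$, and put $q_k=\eta\nabla f(\varphi(\theta_{4k}))$. Then $m$ designated coordinates $\hat s_k$ of $\theta_{4k}$ satisfy $\|\hat s_0-s_0\|\le\nu$ and*

$$\|\hat s_{k+1}-U(\hat s_k,q_k)\|\le\Lambda^\gamma\nu,\qquad \|\varphi(\theta_{4k+4})-\Pi\hat s_{k+1}\|\le\Lambda^\gamma\nu,\qquad \max_{t\le4k+4}\|\theta_t\|\le\Lambda^\gamma,$$

*provided that $k<\Lambda$ and that, for every $i\le k$:*

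- *$\|\hat s_i\|\le\Lambda$ and $\Lambda^{-1}\le\|q_i\|\le\Lambda$;*
- *$U$ and its first two derivatives have norm at most $\Lambda$ within distance $1/(2\Lambda)$ of $(\hat s_i,q_i)$.*

In other words, the simulation needs only $O(\log\Lambda)$ more bits of precision than the optimizer itself.

The proofs use the following two lemmas. Details are in the Appendix.

**Lemma 2.7.** *Suppose that $\varphi=\ell+J\Psi$ near $\theta$, where $\ell$ is linear, $J$ is vector valued, $\Psi$ is scalar, and $J,\Psi$ are differentiable at $\theta$. Let $q=\eta\nabla f(\ell\theta)$. If $\Psi(\theta)=0$ and $\langle q,J(\theta)\rangle=1$, then $\varphi(\theta)=\ell\theta$, and (1) sends $\theta$ to*

$$\theta-\ell^\top q-\nabla\Psi(\theta).$$

**Lemma 2.8.** *Algorithm 2 is a smooth scale-free optimizer, and $\|x_K\|\le R$. For $f$ as in Corollary 2.5, it satisfies $f(x_K)-f^*\le 1025\,LR^2/(4K^2)$.*

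## 3 Reparametrization for Stochastic Gradient Descent

We now replace $\nabla f$ at step $t$ by a minibatch gradient $g_t:\mathbb R^d\to\mathbb R^d$, so that

$$\theta_{t+1}=\theta_t-D\varphi(\theta_t)^\top q_t,\qquad q_t=\eta\,g_t(\varphi(\theta_t)).\tag{3}$$

The proof of Theorem 2.3 uses only that two consecutive evaluations at the same point agree. It therefore applies unchanged if each minibatch is used twice.

With a fresh minibatch at every step, the gradient is never known in advance. A different construction handles this case. It applies to any rule $X_t:(\mathbb R^d)^t\to\mathbb R^d$ that maps past gradients to the next iterate, with no assumption of continuity or bounded memory.

**Theorem 3.1.** *Fix any maps $(X_t)_{t\ge0}$, any positive tolerances $(\delta_t)_{t\ge0}$, and $p\in(0,1)$. There is a $C^\infty$ map $\varphi:\mathbb R^{2d+1}\to\mathbb R^d$ with the following property.*

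*Let $\eta>0$, and let $\theta_0$ be uniform on $[0,1)^{2d+1}$ and independent of $(g_t)$. Let $T_*\le\infty$ be the first time at which $\|q_t\|<\delta_t$. With probability at least $1-p$, there are vectors $\hat q_t$ such that*

$$\|\hat q_t-q_t\|\le\delta_t\quad(t<T_*),\qquad \|\varphi(\theta_t)-X_t(\hat q_0,\dots,\hat q_{t-1})\|\le\delta_t\quad(t\le T_*).$$

**Remark 3.2.** Suppose that the conditional densities of the stochastic gradients are uniformly bounded. Then $\Pr(T_*<\infty)=O(\sum_t(\delta_t/\eta)^d)$, so for small summable tolerances the simulation lasts forever with high probability. Unlike Theorem 2.6, this result puts no useful bound on the size of the parameters.

The next lemma prescribes the value and the Jacobian of a map independently, outside a small set. It is an elementary relative of the Lusin theorem for gradients of Alberti (1991). We write $\theta=(v,u)\in\mathbb R^{2d}\times\mathbb R$, and $\mathbf 1$ for the vector of ones.

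**Lemma 3.3.** *For each $n\in\mathbb Z^{2d}$, let $Y_n\in\mathbb R^d$, $A_n\in\mathbb R^{d\times2d}$, $N_n\ge1$ and $\gamma_n\in(0,\frac14]$ be given. For $u\in[0,1)$, put*

$$n=\lfloor v+u\mathbf 1\rfloor,\qquad \xi=\lfloor N_nv+u\mathbf 1\rfloor.$$

*Call $(v,u)$ regular if every coordinate of $v+u\mathbf 1$ and of $N_nv+u\mathbf 1$ is farther than $\gamma_n$ from $\mathbb Z$. There is a $C^\infty$ map such that, at every regular point,*

$$\varphi(v,u)=Y_n+A_n(v-\xi/N_n),\qquad D\varphi(v,u)=(A_n,\,0).$$

**Proof.** Let $\beta_n$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\gamma_n,1-\gamma_n]$. Let $S_n$ be smooth and equal to the floor function at distance at least $\gamma_n$ from $\mathbb Z$. Applying $S_n$ coordinatewise, take the locally finite sum

$$\varphi(v,u)=\sum_n\Big(\prod_i\beta_n(v_i+u-n_i)\Big)\Big(Y_n+A_n\big(v-S_n(N_nv+u\mathbf 1)/N_n\big)\Big).$$

Near a regular point only one term is nonzero, and it is the stated affine function. ∎

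**Proof of Theorem 3.1.** We first attach a gradient history to each relevant lattice point. Let $j:\mathbb Z^{2d}\to\{1,2,\dots\}$ be injective, let $\mathcal Z_0=\{0,1\}^{2d}$, and define

$$\mathcal C_n=\big\{(v',v'')\in\mathbb R^d\times\mathbb R^d:\ j(n)\|v'\|<\|v''\|<(j(n)+1)\|v'\|\big\}\setminus\mathcal Z_0 .$$

Put $\mathcal Z_{t+1}=\bigcup_{n\in\mathcal Z_t}\mathcal C_n\cap\mathbb Z^{2d}$. The sets $\mathcal C_n$ are pairwise disjoint and miss $\mathcal Z_0$. By induction the sets $\mathcal Z_t$ are pairwise disjoint, and each point of $\mathcal Z_{t+1}$ has a unique parent in $\mathcal Z_t$.

For $n\in\mathcal Z_t$, let $E_nq=(q,(j(n)+\frac12)q)$. Choose $K_n\ge2\sqrt d/\delta_t$ so large that

$$n-K_nE_nq+[-2,2]^{2d}\subset\mathcal C_n\qquad\text{whenever }\|q\|\ge\delta_t.\tag{4}$$

This is possible because the ratio $\|v''\|/\|v'\|$ on the left side tends to $j(n)+\frac12$ as $K_n\to\infty$, uniformly over such $q$.

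Points of $\mathcal Z_0$ have the empty history. The history of a child $n'$ of $n$ is that of $n$, followed by the first $d$ coordinates of $(n-n')/K_n$. We apply Lemma 3.3 with the following data for $n\in\mathcal Z_t$:

$$Y_n=X_t(\text{history of }n),\qquad A_n=K_nE_n^\top,$$

$$N_n=1+\frac{\sqrt{2d}\,\|A_n\|}{\delta_t},\qquad \gamma_n=\frac{p}{2^{t+2}(2d+1)^{2t+2}} .$$

The data at other lattice points are arbitrary.

Write $n_t=\lfloor v_t+u\mathbf 1\rfloor$, so that $\|v_t-n_t\|_\infty\le1$ and $n_0\in\mathcal Z_0$. Suppose that $n_t\in\mathcal Z_t$ and that $\theta_t$ is regular. Since $\|v_t-\xi/N_{n_t}\|_\infty\le1/N_{n_t}$, we have $\|\varphi(\theta_t)-Y_{n_t}\|\le\delta_t$. Step (3) leaves $u$ unchanged and gives

$$v_{t+1}=v_t-K_{n_t}E_{n_t}q_t.$$

If $\|q_t\|\ge\delta_t$, then (4) shows that $n_{t+1}$ is a child of $n_t$. The new entry $\hat q_t$ of its history satisfies $\|\hat q_t-q_t\|\le2\sqrt d/K_{n_t}\le\delta_t$. The conclusion therefore holds if all iterates up to time $T_*$ are regular.

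To bound the probability of an irregular iterate, condition on $v_0$ and on $(g_t)$. For fixed $v$, the vector $\lfloor v+u\mathbf 1\rfloor$ takes at most $2d+1$ values as $u$ ranges over $[0,1)$. Hence the pair $(n,\xi)$ takes at most $(2d+1)^2$ values. At a regular point, $(v_t,n,\xi)$ determines $v_{t+1}$. Among the values of $u$ for which all earlier iterates are regular, $v_t$ thus takes at most $(2d+1)^{2t}$ values.

For each of these values, irregularity requires $u$ to lie within $\gamma_n$, modulo one, of one of at most $2d+2d(2d+1)\le(2d+1)^2$ numbers. So the first irregular iterate occurs at time $t\le T_*$ with probability at most

$$2\gamma_n(2d+1)^{2t+2}=p\,2^{-t-1}.$$

Summing over $t$ completes the proof. ∎

## 4 Limits of Reparametrization

Theorem 2.3 is exact and takes two steps per iteration, while Theorem 3.1 takes one step and is approximate. A fixed number of parameters cannot give both. Consider the momentum method of Polyak (1964),

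$$x_{t+1}=x_t-\alpha q_t+\beta(x_t-x_{t-1}),\qquad x_{-1}=x_0,\quad\alpha>0,\quad0<\beta<1.\tag{5}$$

**Theorem 4.1.** *Let $\varphi:\mathbb R^D\to\mathbb R^d$ be $C^2$, and fix $\theta_0$. Suppose that for all $(q_0,\dots,q_{T-1})$ in some nonempty open set, the iterates $\theta_{t+1}=\theta_t-D\varphi(\theta_t)^\top q_t$ satisfy $\varphi(\theta_t)=x_t$ for $t\le T$. Then $D\ge d(T-1)$.*

**Proof.** Shrink the open set to a product $O_0\times\dots\times O_{T-1}$, and write $\theta_k=\Theta_k(q_0,\dots,q_{k-1})$. We show by induction that, for each $k\le T-1$, the derivative $D\Theta_k$ is injective at some point. The case $k=0$ is vacuous, and the case $k=T-1$ gives the theorem.

Let $k\le T-2$ and fix such a point. Put $J=D\varphi(\theta_k)$ and $H(q)=\sum_iq^{(i)}\nabla^2\varphi_i(\theta_k)$. Differentiating $\varphi(\theta_{k+1})=x_{k+1}$ in $q_k$ gives $D\varphi(\theta_{k+1})J^\top=\alpha I$, so $J$ has rank $d$. The rational functions

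$$\det(I-H(q))\qquad\text{and}\qquad\det\big(J(I-H(q))^{-1}J^\top\big)$$

are therefore nonzero at $q=0$. We can thus choose $q_k\in O_k$ where both are nonzero.

Fix $\bar q\in O_{k+1}$. By (5), the identity $x_k=\Gamma(\theta_{k+1})$ holds on $O_0\times\dots\times O_k$, where

$$\beta\,\Gamma(\theta)=(1+\beta)\varphi(\theta)-\alpha\bar q-\varphi\big(\theta-D\varphi(\theta)^\top\bar q\big).$$

Let $(\xi,\zeta)$ lie in the kernel of $D\Theta_{k+1}$, with $\zeta$ the variation of $q_k$. This means that

$$(I-H(q_k))\,D\Theta_k\,\xi=J^\top\zeta .$$

Differentiating $x_k=\Gamma(\theta_{k+1})$ in this direction gives $J\,D\Theta_k\,\xi=0$. Hence $J(I-H(q_k))^{-1}J^\top\zeta=0$, so $\zeta=0$. It follows that $D\Theta_k\,\xi=0$, and so $\xi=0$. ∎

The hypothesis holds whenever (1) reproduces (5) on all smooth strongly convex losses. To see this, take a quadratic with curvature so small that $x_0,\dots,x_{T-1}$ are distinct. Small perturbations supported near these points preserve strong convexity and realize every nearby gradient sequence. Moving the minimizer far away makes all these gradients large, so a gradient tolerance does not avoid the bound.

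The second limitation concerns the size of the Jacobian.

**Proposition 4.2.** *Suppose that $\varphi$ is differentiable and that $\|D\varphi\|\le K$ on the closed ball of radius $r\in(0,\infty]$ about $\theta_0$. For all $L,R,\eta>0$ and $T\ge1$, there is a convex $f$ with $L$-Lipschitz gradient, minimized at distance $R$ from $\varphi(\theta_0)$, such that*

$$\min_{t\le T}f(\varphi(\theta_t))-f^*\ge\frac{R\epsilon}{4},\qquad \epsilon=\min\Big\{\frac{LR}2,\ \frac r{\eta KT},\ \frac R{2\eta K^2T}\Big\}.$$

**Proof.** Write $\rho=\|x-x^*\|$. Take the Huber loss equal to $L\rho^2/2$ for $\rho\le\epsilon/L$ and to $\epsilon\rho-\epsilon^2/(2L)$ otherwise. Its gradient has norm at most $\epsilon$. The first $T$ steps therefore have length at most $\eta K\epsilon$ and remain in the ball. They move $\varphi$ by at most $T\eta K^2\epsilon\le R/2$, so the loss stays at least $\epsilon R/2-\epsilon^2/(2L)\ge\epsilon R/4$. ∎

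A $C^1$ map has a bounded Jacobian near $\theta_0$, so its worst-case error is at least of order $1/(\eta T)$ for large $T$. Thus Case 1 of Corollary 2.5 needs some additional term, and the map in Case 2 cannot be $C^1$.

Suppose next that $\varphi$ is $C^1$ and that $f\circ\varphi$ has $(2/\eta)$-Lipschitz gradient for every $f(x)=\frac L2\|x-a\|^2$. This is the classical stability condition. Taking $a=\varphi(\theta)$ shows that $\eta L\|D\varphi(\theta)\|^2\le2$ everywhere, and the proposition then gives error at least $LR^2/(16T)$. Any reparametrization that accelerates must violate this condition.

## 5 Conclusion

The passage from weight normalization to WNGrad can be reversed for every smooth optimizer. A fixed change of variables, with a constant factor more memory and twice as many steps, makes plain gradient descent reproduce the optimizer exactly. This gives both benefits that motivated normalization, namely insensitivity to the learning rate and faster convergence, and the convergence rate is optimal for smooth convex losses.

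Two questions remain open. Our batch maps require a designated initialization, or a small neighborhood of it, and we do not know whether acceleration is possible from every initialization. We also do not know whether Theorem 3.1 holds with polynomially bounded parameters.

## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100, 1991.

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.

E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

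S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

Y. Cai, Q. Li, and Z. Shen. A quantitative analysis of the effect of batch normalization on gradient descent. *ICML*, 2019.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145, 2014.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

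A. Kavis, K. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

J. Kohler, H. Daneshmand, A. Lucchi, M. Zhou, K. Neymeyr, and T. Hofmann. Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization. *AISTATS*, 2019.

Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, and S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022a.

Z. Li, T. Wang, J. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022b.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

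B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

T. Salimans and D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

X. Wu, R. Ward, and L. Bottou. WNGrad: Learn the learning rate in gradient descent. arXiv:1803.02865, 2018.

## A Appendix

### A.1 Proof ingredients

#### A.1.1 Proof of Lemma 2.7

Since $\Psi(\theta)=0$, the product rule gives $D\varphi(\theta)=\ell+J(\theta)\nabla\Psi(\theta)^\top$. Hence

$$D\varphi(\theta)^\top q=\ell^\top q+\langle q,J(\theta)\rangle\nabla\Psi(\theta)=\ell^\top q+\nabla\Psi(\theta).\qquad∎$$

#### A.1.2 Proof of Lemma 2.8

Multiplying every $q_k$ by the same positive number leaves every $z_k$ unchanged. So the method is scale-free, and we may take $\eta=1$. Put $z_1=0$. Each $x_k$ is a convex combination of $z_1,\dots,z_k$, which gives $\|x_k\|\le R$.

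Let $d_k=k(q_k-q_{k-1})$. Since $q_k=\sum_{i\le k}d_i/i$, the Cauchy–Schwarz inequality gives $\|q_k\|^2\le2B_k$. Multiplying the formula for $z_{k+1}$ by $\chi(B_k/\|q_k\|^2)$ therefore changes no trajectory. With this factor, the update of $(x_k,G_{k-1},q_{k-1},B_{k-1},\log k)$ is smooth on all of $\mathbb R^{3d+2}\times(\mathbb R^d\setminus\{0\})$.

Set $n_k=-z_k/R$ and $N_k=(B_k+\|G_k\|^2)^{1/2}$. We claim that

$$N_k-N_{k-1}\le k\langle n_k,q_k\rangle+\frac{4\|d_k\|^2}{\sqrt{B_k}}.\tag{6}$$

For $k=1$ this follows from $N_1=\sqrt2\|d_1\|$. For $k\ge2$, consider

$$Y=(P_k,\sqrt{B_{k-1}},0),\qquad Y^-=(G_{k-1},\sqrt{B_{k-1}},0),\qquad Y^+=(G_k,\sqrt{B_{k-1}},\|d_k\|).$$

Let $e=Y/\|Y\|$, and let $\alpha$ be the angle between $Y$ and $Y^+$. If $\alpha\le\pi/2$, then $1-\cos\alpha\le\sin^2\alpha\le\|Y^+-Y\|^2/\|Y^+\|^2$. Otherwise $\|Y^+-Y\|\ge\|Y^+\|$. In both cases,

$$N_k=\|Y^+\|\le\langle e,Y^+\rangle+\frac{2\|Y^+-Y\|^2}{\|Y^+\|}.$$

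Here $\|Y^+-Y\|^2=2\|d_k\|^2$ and $\|Y^+\|\ge\sqrt{B_k}$. Also $N_{k-1}=\|Y^-\|\ge\langle e,Y^-\rangle$ and $\langle e,Y^+-Y^-\rangle=k\langle n_k,q_k\rangle$. Together these prove (6).

Now sum (6), using $\sum_{k\le K}\|d_k\|^2/\sqrt{B_k}\le2\sqrt{B_K}$ and $\|G_K\|\le N_K$. This gives

$$\sum_{k\le K}k\langle q_k,z_k-x^*\rangle\le R\|G_K\|-R\sum_{k\le K}k\langle n_k,q_k\rangle\le8R\sqrt{B_K}.\tag{7}$$

Let $A_k=k(k+1)/2$, so that $A_{k-1}(x_k-x_{k-1})=k(z_k-x_k)$. Convexity and smoothness give

$$f(x_k)-f^*\le\langle q_k,x_k-x^*\rangle,\qquad f(x_k)-f(x_{k-1})\le\langle q_k,x_k-x_{k-1}\rangle-\frac{\|q_k-q_{k-1}\|^2}{2L}.$$

Multiply the first inequality by $k$ and, for $k\ge2$, the second by $A_{k-1}\ge k^2/4$. Summing, and using (7) and $\|q_1\|\le LR$, we obtain

$$A_K\big(f(x_K)-f^*\big)\le8R\sqrt{B_K}-\frac{B_K-\|q_1\|^2}{8L}\le\Big(128+\frac18\Big)LR^2 .$$

The lemma follows because $A_K\ge K^2/2$. ∎

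### A.2 Proof of Theorem 2.3

The cutoff $\sigma$ vanishes near $\hat q=0$, so $\varphi$ is $C^\infty$.

Say that $\theta$ is *ready with state $s$* if $c=j\in\{0,1,2\}$ and, in the notation attached to $j$,

$$u=0,\qquad b=0,\qquad a=(s,y,h),\qquad h=\tfrac12\|o\|^2,\qquad w+y=\Pi s .$$

The initial point is ready with state $s_0$. Take any ready point, let $x=\Pi s$, and suppose that $q=\eta\nabla f(x)$ has norm at least $\delta$. We show that the next point also maps to $x$, and that the point after it is ready with state $s'=U(s,q)$.

*First step.* Near the ready point we have $\sigma=0$, so $\varphi=w+y+\sqrt2u$. The step replaces $(w,y,0)$ by $(w-q,\,y-q,\,-\sqrt2q)$ and changes nothing else.

*Second step.* Now $\hat q=q$, and $\sigma=1$ in a neighborhood. There $\varphi$ has the form in Lemma 2.7, with linear part $w+y-\sqrt2u$ and $J=\hat q/\|\hat q\|^2$. The readiness conditions give $\Psi_j=0$. The value of $\varphi$ is therefore

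$$(w-q)+(y-q)+2q=x,$$

so the gradient is again $q$ and the lemma applies.

Every derivative of $V$ is multiplied by $b=0$. The only nonzero blocks of $\nabla\Psi_j$ are thus

$$\nabla_o\Psi_j=o,\qquad\partial_h\Psi_j=-1,\qquad\nabla_b\Psi_j=-V,\qquad\partial_c\Psi_j=j-j^+ .$$

In terms of the values at the ready point, the parameters after this step are

$$w^+=w-2q,\qquad u^+=0,\qquad c^+=j^+,\qquad o^+=0,$$

$$a^+=(s,\,y-2q,\,h+1),\qquad b^+=\big(s',\ y+2q+\Pi(s'-s),\ \tfrac12\|a^+\|^2\big).$$

At clock value $j^+$, the register $b^+$ is active, $o^+$ is blank, and $a^+$ is old. Moreover $w^++y+2q+\Pi(s'-s)=\Pi s'$. The new point is therefore ready with state $s'$, and induction finishes the proof. ∎

### A.3 Proof of Theorem 2.4

It suffices to treat $\Lambda=1/6$. For general $\Lambda$, put $\lambda^2=1/(6\Lambda)$. Apply that case to the loss $f(\lambda\,\cdot)$ and to the optimizer written in the variables $x/\lambda$ and $\lambda q$. Then multiply the resulting map by $\lambda$.

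We keep $w$, the clock, the three registers and the formula $\varphi=w+\sum_j\omega(c-j)\psi_j$. Each register now has entries $(s,y,h,u,p,r)$, with $u,p\in\mathbb R^d$ and $r\in\mathbb R$, and there is no shared $u$. In terms of the entries of the active register, put $\hat q=p/r$ and

$$a^+=(s,\,y-\hat q,\,h+1,\,u+2\hat q,\,p,\,r),$$

$$V=\Big(U(s,\hat q),\ y-2u+\hat q+\Pi\big(U(s,\hat q)-s\big),\ \tfrac12\|a^+\|^2,\ 0,\,0,\,0\Big).$$

Define $\Psi_j$ from $V$ as in Algorithm 1. With $\varrho(u)=\|u\|^3/(1+\|u\|^3)$, set

$$\psi_j=y+(1-3\chi(r))u+T_1+T_2,$$

$$T_1=\frac{u}{\|u\|^2}\big(r-\langle u,p\rangle\big)\Big(1-\chi\Big(\frac{\|(p,r)\|}{\varrho(u)}\Big)\Big),\qquad T_2=\chi(r)\frac{rp}{\|p\|^2}\,\Psi_j\Big(1-\chi\Big(\frac{|\Psi_j|}{\|p\|^3}\Big)\Big).$$

We take $T_1=0$ on $\{u=0\}$ and $T_2=0$ on $\{p=0\}$. Each term is smooth away from its exceptional subspace. The cutoffs give

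$$\|T_1\|\le(1+\|u\|)\|u\|^2,\qquad\|T_2\|\le|r|\,\|p\|^2.$$

So each term is also differentiable on its exceptional subspace, with derivative zero. Hence $\varphi$ is differentiable everywhere.

Define ready points as before, now requiring $u=p=0$ and $r=0$ in the active register. Initialize at a ready point with state $s_0$. At a ready point let $x=\Pi s$ and $q=\eta\nabla f(x)$. If $q=0$, the iteration stays there. Suppose that $q\ne0$.

*First step.* The derivative of $\varphi$ is that of $w+y+u$. Each of these three vectors decreases by $q$, so $\varphi$ moves to $x-3q$. The scaled gradient $q'$ at this point satisfies $\|q'-q\|\le3\eta L\|q\|\le\|q\|/2$. Consequently

$$\mu:=\langle q,q'\rangle/\|q\|^2\ge\tfrac12 .$$

*Second step.* Now $u=-q$ and $(p,r)=0$, so the last factor of $T_1$ equals one nearby. The gradient of $\langle q',T_1\rangle$ is $-\mu(q,1)$ in the block $(p,r)$ and zero elsewhere. The step sets $(p,r)=\mu(q,1)$ and decreases each of $w,y,u$ by $q'$.

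*Third step.* We have $r\ge\frac12$ and $\hat q=q$. Thus $\chi(r)=1$ and $\chi'(r)=0$. Since $\varrho<1$, the term $T_1$ vanishes nearby. Since $\Psi_j=0$, the last factor of $T_2$ equals one nearby.

The vectors $w,y,u$ have all decreased by $q+q'$, so $\varphi=w+y-2u=x$ and the gradient is again $q$. The computation in Lemma 2.7 shows that the step sends

$$w\to w-q,\qquad a\to a^+,\qquad b\to V,\qquad o\to0,\qquad c\to j^+.$$

Adding $w-q$ to the second entry of $V$ gives $\Pi U(s,q)$. The resulting point is therefore ready with state $U(s,q)$. ∎

### A.4 Proof of Corollary 2.5

Apply Theorem 2.3 to Algorithm 2. If the tolerance has not been reached earlier, then $\varphi(\theta_T)=x_K$ with $K=\lfloor T/2\rfloor+1\ge T/2$, and Lemma 2.8 gives the first term in Case 1. Otherwise some visited point $x_k$ has $\|\nabla f(x_k)\|<\delta/\eta$. Since $\|x_k-x^*\|\le2R$, convexity gives the second term.

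For Case 2, apply Theorem 2.4 and put $K=\lfloor T/3\rfloor+1\ge T/3$. The intermediate points come from gradient steps with learning rate at most $1/(2L)$, which do not increase $f$. So either an exact minimizer has been reached, or $f(\varphi(\theta_T))\le f(x_K)$. Lemma 2.8 and $9\cdot1025/4\le2307$ give the bound. ∎

### A.5 Proof of Theorem 2.6

The modified map places the old register on a sphere before erasing it, which keeps the parameters bounded. It then erases that register a second time, which removes the errors.

**The map.** Put $\delta=1/\Lambda$, $\rho=30\Lambda^2$ and $\tau=\Lambda^{-\gamma}$. The parameters are $w,u\in\mathbb R^d$, scalars $c,e$, and two registers with entries $(s,y,z,p)\in\mathbb R^m\times(\mathbb R^d)^3$. Let $c_j=j\tau$ for $0\le j\le5$, let $c_6=c_0$, and define

$$\kappa_j(c)=\tfrac12(c-c_{j+1})^2-\tfrac12(c_j-c_{j+1})^2,\qquad J(p)=\chi(\|p\|/\delta)\,\frac p{\|p\|^2}.$$

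Call the registers $a$ and $b$, and define $\hat q$ and $\sigma$ as in Algorithm 1. Let $a^+$ be $a$ with $y_a$ replaced by $y_a-\hat q$. With $r=1-\|a^+\|^2/\rho^2$, set

$$E=\rho\,\chi(r)\sqrt r,\qquad V=\Big(U(s_a,\hat q),\ y_a+5\hat q+\Pi\big(U(s_a,\hat q)-s_a\big),\ y_a+3\hat q,\ \hat q\Big),$$

$$\begin{aligned}
\psi_0&=y_a+\sqrt2(1-2\sigma)u+J(\hat q)\big[\kappa_0(c)-\langle V,b\rangle-Ee\big],\\
\psi_1&=z_b+J(p_b)\big[\kappa_1(c)+\tfrac12\|(a,u,e)\|^2-\tfrac12\rho^2\big],\\
\psi_2&=z_b+2p_b+J(p_b)\big[\kappa_2(c)+\tfrac12\|(a,u,e)\|^2\big].
\end{aligned}$$

Define $\psi_3,\psi_4,\psi_5$ in the same way, using $\kappa_3,\kappa_4,\kappa_5$ and exchanging the registers. Let $\varphi=w+\sum_j\omega(c/\tau-j)\psi_j$. Initialize with $w=\Pi s_0$, $s_a=s_0$, and all else zero.

**One exact cycle.** Start with $(b,u,e)=0$ and $c=c_0$. Write $s=s_a$, $y=y_a$, $x=w+y$, $q=\eta\nabla f(x)$ and $s'=U(s,q)$. Assume that $\|q\|>\delta/2$, and that $\|a^+\|\le20\Lambda^2$ at the second step, so that $\chi(r)=1$ there.

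Every step decreases $w$ by $q$. The other changes are listed below. Lemma 2.7 applies at steps 2 to 4, where the bracket vanishes and the linear part equals $x$.

| Step | Changes |
|---|---|
| 1 | $y_a=y-q$, $\ u=-\sqrt2q$ |
| 2 | $y_a=y-2q$, $\ u=0$, $\ b=(s',\ y+4q+\Pi(s'-s),\ y+2q,\ q)$, $\ e=(\rho^2-\lVert a\rVert^2)^{1/2}$, $\ c=c_1$ |
| 3 | $(a,u,e)=0$, $\ z_b=y+q$, $\ c=c_2$ |
| 4 | $z_b=y$, $\ p_b=-q$, $\ c=c_3$ |

After step 4, the value of $\varphi$ is $x+\Pi(s'-s)$ and the registers have exchanged roles.

**One perturbed cycle.** Let $\hat s_k$ be the state entry of the active register at time $4k$. We prove by induction that at each such time, up to exchanging the registers and replacing $c_0$ by $c_3$,

$$\|(b,u,e)\|\le2\nu,\qquad|c-c_0|\le2\nu.\tag{8}$$

This holds initially. Assume it holds at time $4k$. We compare the next four steps with the exact cycle obtained by resetting $(b,u,e)$ to zero and $c$ to $c_0$.

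Each earlier cycle changed the active entry $y$ by at most $6\Lambda+1$. Since $k<\Lambda$, this gives $\|y_a\|\le7\Lambda^2$. The table also gives $\|z_a\|\le7\Lambda^2+1$ and $\|p_a\|\le\Lambda+1$, so $\|a^+\|\le20\Lambda^2$. The reset changes $q_k$ by $O(\Lambda\nu)$, so its norm stays above $3\delta/4$. The exact cycle is therefore valid, and its points have norm $\Lambda^{O(1)}$.

Within distance $\min\{\tau/4,\delta/8\}$ of each point of that cycle, all cutoffs are constant. On these neighborhoods, the formulas and the hypothesis on $U$ bound $D\varphi$ and $D^2\varphi$ by $\Lambda^{O(1)}$, uniformly in $\tau\le1$. The update map has Lipschitz constant at most

$$1+\eta L\sup\|D\varphi\|^2+\sup\|\eta\nabla f\circ\varphi\|\,\sup\|D^2\varphi\|=\Lambda^{O(1)}.$$

Hence there is a universal $\gamma_0$, independent of $\gamma$, such that the two runs differ by at most $\Lambda^{\gamma_0}\nu$ during the four steps, as long as they stay in these neighborhoods. After enlarging $\gamma_0$, the same bound holds for:

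- the error $\hat s_{k+1}-U(\hat s_k,q_k)$;
- the change in $\varphi(\theta_{4k})-\Pi\hat s_k$ over the cycle;
- the quantity $1-\mu$, where $\mu=\langle\eta\nabla f(\varphi(\theta)),J(p_b)\rangle$ is evaluated just before step 4.

Take $\gamma=\gamma_0+3$. Then $\Lambda^{\gamma_0}\nu<\min\{\tau/4,\delta/8\}$, so the perturbed run does stay in these neighborhoods.

It remains to restore (8). Before its own perturbation, step 4 multiplies both $(a,u,e)$ and $c-c_3$ by exactly $1-\mu$. Just before that step, $\|(a,u,e)\|\le\Lambda^{\gamma_0}\nu$, and the clock is within $6\tau$ of its target. After the step,

$$\|(a,u,e)\|\le(\Lambda^{\gamma_0}\nu)^2+\nu\le2\nu,\qquad|c-c_3|\le6\tau\Lambda^{\gamma_0}\nu+\nu\le2\nu .$$

This is (8) at time $4k+4$.

Finally, $\|\varphi(\theta_0)-\Pi\hat s_0\|\le3\nu$. Summing the changes in this difference over at most $\Lambda+1$ cycles bounds it by $\Lambda^\gamma\nu$. ∎
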